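\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}
\title{Optimal Assumption-Free Inference on Sharp Bounds\\ with Combined Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded outcome and a bounded scalar regressor are observed in two unmatched random samples from one population, along with $q$ common variables. We determine how close a confidence bound can get to the sharp bound on their cross-moment, and hence on the regression coefficient, if it must be uniformly valid over all distributions. Closeness is evaluated at joint densities that are bounded below, analytic in the outcome or regressor, and $s$-H\"older in the common variables. For $s>q/4$, validity over all distributions has no first-order cost: we construct a confidence bound that is root-$n$ efficient. Bounds based on a single estimated dual solution cannot reach the root-$n$ rate when $s<q/2$. For $s\le q/4$, the optimal excess length is $n^{-8s/(4s+3q)}$, up to logarithms. When $s<q/4$, this is polynomially slower than what can be achieved if smoothness is also assumed for coverage. One procedure attains these rates without knowing $s$.
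\end{abstract}

\section{Introduction}

When an outcome $Y$ and a regressor $X$ come from different datasets, the regression coefficient is only partially identified. D'Haultf{\oe}uille, Gaillac and Maurel (2024, DGM hereafter) derive its sharp bounds. They show that variables $W$ recorded in both datasets can tighten these bounds a great deal, without any exclusion restriction. With a scalar $X$, the only unidentified ingredient is $E[XY]$, whose sharp upper bound is
\begin{equation}
\theta=E\left[\int_0^1F^{-1}_{X|W}(u|W)\,F^{-1}_{Y|W}(u|W)\,du\right].
\label{eq:theta}
\end{equation}

Inference on $\theta$ is difficult when $W$ is continuous. DGM group observations into cells. They prove consistency for an outer bound, which is sharp in location-scale models, and leave the distribution theory open. Their simulations display the trade-off: finer cells shorten the intervals, but with $n=1{,}200$ coverage falls from 94\% with two cells to 82\% with thirty. Coverage could be justified by assuming that conditional distributions vary smoothly with $W$. Yet researchers turn to bounds in order to avoid assumptions that they cannot check.

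\medskip
Ji, Lei and Spector (2023) offer a way out. They estimate a solution of the dual transport problem on part of the data and evaluate it on the rest. The resulting \emph{dual bound} is valid whatever the quality of the first stage, and it is tight if the first stage is accurate enough. This leaves a basic question open. Among \emph{all} procedures that are valid without assumptions, how tight can the best one be?

\medskip
We answer this question for bounded $X$ and $Y$, and two i.i.d. samples in which $W\in[0,1]^q$ has the same distribution. We call a confidence bound assumption-free if it is uniformly asymptotically valid with no further restriction. We measure its excess over $\theta$ on a class $\cP_s$ of joint densities that are bounded below, analytic in $x$ or $y$, and $s$-H\"older in $w$. Table \ref{tab:rates} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
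\toprule
 & $s\le q/4$ & $s>q/4$\\
\midrule
Any dual bound: at least & $n^{-2s/(2s+q)}$ & $n^{-2s/(2s+q)}\vee n^{-1/2}$\\
Best assumption-free bound & $n^{-8s/(4s+3q)}$ & $n^{-1/2}$, efficient\\
Best bound valid on $\cP_s$ only: at most & $n^{-3s/(2s+q)}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case excess over the sharp bound on $\cP_s$. Upper bounds in the column $s\le q/4$ hold up to logarithmic factors.}
\label{tab:rates}
\end{table}

Our first finding is that assumption-free inference can be efficient with half the smoothness that dual bounds require. With $s=2$, for instance, our bound is efficient with up to seven common variables, whereas dual bounds lose the root-$n$ rate from five on. The idea is to estimate how much a Newton step, computed with population quantities, would improve a first-stage dual solution. This step cannot be estimated accurately, but its gain can. A penalty of degree four protects against the errors of the calculation under every distribution.

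\medskip
Our second finding is that below $q/4$, assumption-free validity has a polynomial price. Small variations of the conditional distribution that occur everywhere can have the same first three moments as large variations that occur rarely. The two give different sharp bounds, and telling them apart requires four observations with nearby values of $W$. This leads to the exponent $8s/(4s+3q)$, which our procedure attains without knowing $s$.

\paragraph{Related literature.} Bounds for regressions under data combination are studied by Cross and Manski (2002), Pacini (2019), DGM and Fan et al. (2025), and \eqref{eq:theta} rests on Cambanis, Simons and Stout (1976). The closest work is Ji, Lei and Spector (2023). Their framework covers many more estimands than ours, and their dual bound is our starting point. Khandamiryan and Semenova (2026) obtain efficient inference for conditional linear programs under margin and first-stage conditions. Lin et al. (2026a) give convergence rates for a cell-based estimator of conditional transport values, and Lin et al. (2026b) a central limit theorem under smoothness. To our knowledge, neither the optimal excess length under assumption-free validity nor a valid procedure that improves on the rate of dual bounds has appeared in this literature.

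\medskip
Donoho (1988) stressed that one-sided inference may be possible when two-sided inference is not; see also Zhang and Janson (2020). Correcting a first stage by U-statistics, and the threshold $q/4$ for estimation, go back to Bickel and Ritov (1988), Birg\'e and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). These papers control the remainder through smoothness, whereas we must bound it from the data. Liu, Mukherjee and Robins (2020) use such statistics to detect bias under few assumptions, and Lee and Barber (2021) use repeated covariate values for distribution-free inference. Our lower bound uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

\paragraph{Outline.} Section \ref{sec:setup} describes the problem. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:inf} the procedure that attains them. Section \ref{sec:conc} concludes. All proofs are in the appendix.

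\section{Set-up and motivation}\label{sec:setup}

\subsection{Set-up}

\begin{hyp}\label{hyp:data}
We observe two independent i.i.d. samples $(X_i,W_i^{(1)})_{i\le n}$ and $(Y_i,W_i^{(2)})_{i\le n}$ with values in $[0,1]\times[0,1]^q$. The variables $W^{(1)}$ and $W^{(2)}$ have the same distribution.
\end{hyp}

Let $\cQ$ be the set of all pairs of distributions allowed by Assumption \ref{hyp:data}, and let $\theta(Q)$ be the value of \eqref{eq:theta} at $Q\in\cQ$. Each variable may be discrete, continuous or mixed. Fix $\alpha\in(0,1/2)$. A possibly randomized statistic $U_n$ is an \emph{assumption-free confidence bound} if
\[
\liminf_{n\to\infty}\ \inf_{Q\in\cQ}\ Q\big(U_n\ge\theta(Q)\big)\ge1-\alpha .
\]
Replacing $Y$ by $1-Y$ gives the other end of the identified set. We evaluate the excess $U_n-\theta$ under the following condition, which plays no role in the definition of validity.

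\begin{hyp}\label{hyp:smooth}
$(X,W)$ and $(Y,W)$ have densities $f_X,f_Y\ge1/L$ on $[0,1]\times[0,1]^q$. For $V\in\{X,Y\}$, all $t\in[0,1]$ and all integers $m\ge0$,
\[
\|\partial_t^mf_V(t,\cdot)\|_{C^s}\le L^{m+1}m!.
\]
\end{hyp}

Here $s>0$ and $\|\cdot\|_{C^s}$ is the H\"older norm, with $s=1$ corresponding to Lipschitz functions. Let $\cP_s\subset\cQ$ be the class defined by Assumption \ref{hyp:smooth}. The constant $L$ is fixed and larger than an absolute constant. Distributions in $\cP_s$ are denoted by $P$. We write $\Phi$ for the standard normal cdf and $z=\Phi^{-1}(1-\alpha)$.

\subsection{Motivation}

\paragraph{Regression coefficients.} Let $X_c$ be a fixed, bounded vector of functions of $W$ that includes the constant. The coefficient of $X$ in the regression of $Y$ on $(X,X_c)$ is $(E[XY]-A)/B$, where
\[
A=E[XX_c^\top]E[X_cX_c^\top]^{-1}E[X_cY]
\]
and $B$ is the residual variance in the regression of $X$ on $X_c$. Both are identified, so the sharp upper bound of DGM is $\overline b=(\theta-A)/B$. Components of $W$ may be controls or auxiliary variables.

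\paragraph{Treatment effect heterogeneity.} In a randomized experiment with two arms of equal size, let $X$ and $Y$ be the potential outcomes and $W$ the baseline covariates. The sharp lower bound on $V(Y-X)$ is an identified quantity minus $2\theta$; see Aronow, Green and Lee (2014) and Example 2 of Ji, Lei and Spector (2023).

\section{Lower bounds}\label{sec:lower}

\subsection{Dual bounds}

A dual bound uses the data to choose bounded functions such that $\wh\varphi(x,w)+\wh\psi(y,w)\ge xy$ for all $(x,y,w)$. It then estimates without bias, on fresh observations,
\[
R_P(\wh\varphi,\wh\psi)=\int\wh\varphi\,dP_{X,W}+\int\wh\psi\,dP_{Y,W}\ \ge\ \theta(P).
\]
The difference between the two sides cannot be made small enough for root-$n$ inference when $s<q/2$.

\begin{prop}\label{prop:dual}
For every $s>0$ there is $c>0$ such that, for any such $(\wh\varphi,\wh\psi)$ computed from at most $n$ observations of each sample,
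\[
\sup_{P\in\cP_s}E_P\big[R_P(\wh\varphi,\wh\psi)-\theta(P)\big]\ge c\,n^{-2s/(2s+q)}.
\]
\end{prop}

Cross-fitting averages such terms, so it does not remove this bias.

\medskip
We will use dual solutions of a particular form. If $S$ is an increasing bijection of $[0,1]$, let $\varphi_S(x)=\int_0^xS$ and $\psi_S(y)=\int_0^yS^{-1}$. Young's inequality gives $\varphi_S(x)+\psi_S(y)\ge xy$, with equality if $y=S(x)$. Hence, for any measurable family $S=(S_w)$ and any $Q\in\cQ$,
\begin{equation}
R_Q(S):=E_Q[\varphi_{S_W}(X)]+E_Q[\psi_{S_W}(Y)]\ge\theta(Q).
\label{eq:young}
\end{equation}
Suppose that $Q$ has positive and bounded densities. Put
\[
G(x,w)=\int_0^xf_X(t,w)dt,\qquad F(y,w)=\int_0^yf_Y(t,w)dt,\qquad f(w)=F(1,w)=G(1,w),
\]
and define $T_w$ by $F(T_w(x),w)=G(x,w)$. Then $R_Q(T)=\theta(Q)$. By Fubini's theorem, $R_Q(S)$ is the integral over $(x,w)$ of $S_w(x)[f(w)-G(x,w)]+\int_{S_w(x)}^1[f(w)-F(y,w)]dy$. Therefore
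\begin{equation}
R_Q(S)-\theta(Q)=\iint\int_{T_w(x)}^{S_w(x)}[F(y,w)-G(x,w)]\,dy\,dx\,dw\ \le\ \tfrac12\|f_Y\|_\infty\|S-T\|_\infty^2.
\label{eq:gap}
\end{equation}
Finally, let $\varphi^*(x,w)=\varphi_{T_w}(x)+a(w)$ and $\psi^*(y,w)=\psi_{T_w}(y)-a(w)$, where $a$ is chosen so that $E[\varphi^*|W]=E[\psi^*|W]$. Define
\[
\sigma^2=V(\varphi^*(X,W))+V(\psi^*(Y,W)).
\]

\subsection{Arbitrary procedures}

\begin{thm}\label{thm:lower}
Let $U_n$ be an assumption-free confidence bound.
\begin{enumerate}
\item[(i)] If $s\le q/4$, then for every $\eta>0$ there is $c>0$, not depending on $U_n$, such that
\[
\liminf_{n\to\infty}\ \sup_{P\in\cP_s}P\Big(U_n-\theta(P)\ge c\,n^{-8s/(4s+3q)}\Big)\ge1-\alpha-\eta .
\]
\item[(ii)] For all $s>0$, $P\in\cP_s$ and $t>0$,
\[
\limsup_{n\to\infty}P\big(U_n-\theta(P)<t\sigma/\sqrt n\big)\le\Phi(t-z).
\]
\end{enumerate}
\end{thm}

\paragraph{Remarks on the result.} Part (i) does not rely on atoms, heavy tails or an irregular distribution of $W$. In its proof, $W$ is uniform, the distribution of $(X,W)$ is known, and all densities of $(Y,W)$ are infinitely differentiable with values in $[1/2,3/2]$. The only missing information is a bound on how fast they vary with $w$. Part (ii) is the usual efficiency bound, written for one-sided inference.

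\section{Estimation and inference}\label{sec:inf}

\subsection{Estimating the gain from a Newton step}\label{sub:newton}

Our main tool is a finite-sample result that does not involve optimal transport. Let $O$ be an observation that includes $W\in[0,1]^q$ and has an arbitrary distribution $\overline Q$. We observe a Poisson sample with intensity $n\overline Q$. Let $\ell(u;o)$ be the change in a loss when a first-stage solution is moved by $u\in\R^J$. We are also given $J\times J$ matrices $\Gamma(w)$ and a function $\wh f(w)$. They should be thought of as guesses of the inverse Hessian and of the density of $W$, but they need not be correct.

\begin{hyp}\label{hyp:loss}
For some $\Lambda\ge\max(2,J)$, $\|\Gamma(w)\|\le\Lambda$ and $0\le\wh f(w)\le\Lambda$ for all $w$. For all $o$, $\ell(0;o)=0$, and the derivatives of $\ell(\cdot;o)$ of orders one to four are bounded in norm by $\Lambda$ on $\{|u|\le1/\Lambda\}$.
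\end{hyp}

Call $K$ dyadic if it is a power of $2^q$, and divide $[0,1]^q$ into $K$ equal cubes $c$. Let $h_c(w)$ be a vector of polynomials forming a basis of those of degree at most $q$, orthonormal for the uniform distribution on $c$. Let $\Pi_K$ be the $L^2(dw)$ projection on the corresponding piecewise polynomials. For a function $g$ of $O$, define the local moment
\[
\mu_c[g]=K\,E\big[\ind{W\in c}\,g(O)\big].
\]
The population Newton step is, for $w\in c$,
\[
u_K(w)=v_ch_c(w),\qquad v_c=-\mu_c\big[\Gamma(W)\nabla\ell(0;O)h_c(W)^\top\big].
\]
Its truncated version is $\widetilde u_K=u_K\ind{|u_K|\le1/\Lambda}$. We seek an upper confidence bound on $E[\ell(\widetilde u_K(W);O)]$.

\medskip
Let $\ell_{kc}(o)$ be the $k$-th derivative of $v\mapsto\ell(vh_c(w);o)$ at zero, divided by $k!$. Put $A_{kc}=\mu_c[\ell_{kc}]$ and $f_c=\mu_c[1]$, and let $\wh f_c$ be the average of $\wh f$ over $c$. With $|\cdot|$ the Euclidean norm of an array, define
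\[
D_K=\frac1K\sum_c\sum_{k=1}^3A_{kc}[v_c^{\otimes k}],\qquad
M_K=\frac1K\sum_c\zeta_c^4,\qquad
\zeta_c^2=|v_c|^2+|A_{1c}|^2+(f_c-\wh f_c)^2 .
\]
The term $D_K$ is a Taylor approximation of the effect of the step, and $M_K$ measures the errors of the first stage. Both are polynomials of degree four in the local moments. We obtain unbiased estimators $\wh D_K$ and $\wh M_K$ by replacing each monomial $\mu_c[g_1]\cdots\mu_c[g_k]$ by
\[
(K/n)^k\sum g_1(O_{i_1})\cdots g_k(O_{i_k}),
\]
where the sum runs over ordered $k$-tuples of distinct observations in $c$.

\begin{thm}\label{thm:newton}
There are constants $\kappa_1,\kappa_2>0$, depending only on $q$, with the following property. Suppose that Assumption \ref{hyp:loss} holds and that $K\le n^{4/3}$ is dyadic. Let
\[
\wh C_K=\wh D_K+2\Lambda^{\kappa_1}\wh M_K+\Lambda^{\kappa_2}\rho_K,\qquad
\rho_K=\frac1{n^{2/3}}+\frac{K^{1/2}}n+\frac{K^{3/2}}{n^2}.
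\]
Then, for every distribution $\overline Q$, with probability at least $1-\Lambda^{-2}$,
\[
0\ \le\ \wh C_K-E\big[\ell(\widetilde u_K(W);O)\big]\ \le\ 4\Lambda^{\kappa_1}M_K+2\Lambda^{\kappa_2}\rho_K .
\]
\end{thm}

\paragraph{Sketch of the proof.} The penalty $M_K$ does two jobs. First, it bounds the Taylor remainder, including in cells where the step is large or where $W$ is concentrated. Second, it bounds the sampling error. The variance of $\wh C_K$ can be very large under some distributions, but only under those for which $M_K$ is large, and the penalty then exceeds the noise. What remains is the deterministic term $\rho_K$. This term can be small even when $K$ is much larger than $n$, so that most cells are empty.

\subsection{Computation of the confidence bound}\label{sub:comp}

Let $J=\lceil\log^2n\rceil$. Let $\pi_1,\dots,\pi_J$ be the orthonormal Legendre polynomials of degrees $1,\dots,J$ on $[0,1]$, and put $e_j(x)=\int_0^x\pi_j$. Since $e(0)=e(1)=0$, the map
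\[
S_\beta(x)=x+\beta^\top e(x),\qquad\beta\in\R^J,
\]
is a bijection of $[0,1]$ whenever $S_\beta'>0$. We write $\varphi_\beta$, $\psi_\beta$ and $R_Q(\beta(\cdot))$ accordingly. Set $\Lambda=J^{\kappa_0}$, where $\kappa_0$ is an absolute constant fixed in Appendix \ref{app:main}. Let $K_0$ be the largest dyadic number below $n/\Lambda^{2\kappa_2+2}$; we take $n$ large enough for it to exist.

\paragraph{First stage.} Set aside $n_0=\lceil n/\log n\rceil$ observations of each sample. For dyadic $K\le n$, estimate $F$ on $c$ by
\[
\wh F_K(y,w)=\frac K{n_0}\sum_{i\le n_0}\ind{W_i^{(2)}\in c,\,Y_i\le y}\,h_c(W_i^{(2)})^\top h_c(w),
\]
and define $\wh G_K$ similarly. Put $\nu_K=(K/n)^{1/2}\log^3n$. Following Lepski (1991), let $(\wh F,\wh G)$ be the pair with the smallest $K$ that is within $4\nu_{K'}$ of $(\wh F_{K'},\wh G_{K'})$ in supremum norm for all dyadic $K'\in[K,n]$. Define
\begin{align*}
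\wh f(w)&=\wh F(1,w),\qquad \wh T_w(x)=1\wedge\inf\{y\in[0,1]:\wh F(y,w)\ge\wh G(x,w)\},\\
\wh\beta_j&=\Pi_{K_0}\Big[w\mapsto\pi_j(1)-\int_0^1\wh T_w\,\pi_j'\Big],\qquad \wh S_w=S_{\wh\beta(w)},\\
\Gamma(w)^{-1}&=-\int_0^1\big(ee^\top/\wh S_w'\big)'(x)\,\wh F(\wh S_w(x),w)\,dx,\\
\wh a(w)&=\frac12\int_0^1\bigg\{\wh S_w^{-1}(t)\Big[1-\frac{\wh F(t,w)}{\wh f(w)}\Big]-\wh S_w(t)\Big[1-\frac{\wh G(t,w)}{\wh f(w)}\Big]\bigg\}dt .
\end{align*}
We keep these estimates if they are well defined and satisfy, everywhere,
\begin{equation}
\wh S_w'\ge1/J,\qquad\|\Gamma\|\le J^5,\qquad1/J\le\wh f\le J,\qquad|\wh a|\le1 .
\label{eq:safe}
\end{equation}
Otherwise we set $\wh\beta=0$, $\Gamma=I$, $\wh f=1$ and $\wh a=0$.

\paragraph{Dual bound.} On the remaining $n_1=n-n_0$ observations, let $\wh R$ and $\wh\sigma^2$ be the sample mean and variance of
\[
\xi_i=\varphi_{\wh\beta(W_i^{(1)})}(X_i)+\wh a(W_i^{(1)})+\psi_{\wh\beta(W_i^{(2)})}(Y_i)-\wh a(W_i^{(2)}).
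\]

\paragraph{Correction.} From each of these remaining samples, take an independent Poisson$(n/2)$ number of observations, and pool them. Apply Section \ref{sub:newton} with
\[
\ell(u;o)=
\begin{cases}
2[\varphi_{\wh\beta(w)+u}(x)-\varphi_{\wh\beta(w)}(x)]&\text{if $o=(x,w)$ comes from the $X$ sample},\\
2[\psi_{\wh\beta(w)+u}(y)-\psi_{\wh\beta(w)}(y)]&\text{if $o=(y,w)$ comes from the $Y$ sample}.
\end{cases}
\]
Let $\wh C$ be the minimum of zero and of the $\wh C_K$ over dyadic $K\in[K_0,n^{4/3}]$. If a Poisson number exceeds $n_1$, put $\wh C=0$. The confidence bound is
\[
\wh U_n=\wh R+z\,\wh\sigma/\sqrt{n_1}+n^{-3/5}+\wh C .
\]
The term $n^{-3/5}$ protects against nearly degenerate variances. The construction uses neither $s$ nor $L$.

\subsection{Asymptotic properties}

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{hyp:data} holds.
\begin{enumerate}
\item[(i)] $\wh U_n$ is an assumption-free confidence bound.
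\item[(ii)] If $s>q/4$, then uniformly over $P\in\cP_s$,
\[
\sqrt n\,\big(\wh U_n-\theta(P)\big)/\sigma\ \stackrel{d}{\longrightarrow}\ \mathcal N(z,1).
\]
\item[(iii)] There is $\kappa$, depending only on $q$, such that for every $s\le q/4$,
\[
\inf_{P\in\cP_s}P\Big(\wh U_n-\theta(P)\le(\log n)^\kappa\,n^{-8s/(4s+3q)}\Big)\to1 .
\]
\end{enumerate}
\end{thm}

\paragraph{Remarks on the result.} Part (ii) attains the bound of Theorem \ref{thm:lower}(ii) for every $t>0$. Part (iii) attains that of Theorem \ref{thm:lower}(i) up to logarithms. Adaptation is simple here because every $K$ gives a valid bound, so one may report the smallest. In particular, a finer partition does not put asymptotic coverage at risk.

\medskip
Analyticity in $x$ and $y$ is only used to keep $J$ logarithmic. Suppose that the bound in Assumption \ref{hyp:smooth} holds only for $m\le m_0$, with $m_0$ large given $(s,q)$, and take $J=\lceil n^{1/m_0}\rceil$. Then (i) and (ii) still hold, and (iii) holds with $n^{\kappa/m_0}$ in place of $(\log n)^\kappa$; see the end of Appendix \ref{app:main}.

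\medskip
The next result shows that the rate in (iii) is due to the validity requirement, and not to the difficulty of estimating $\theta$ on $\cP_s$.

\begin{prop}\label{prop:model}
Let $s\le q/4$ be known. There are an estimator $\wh\theta$ and a constant $\kappa$ such that
\[
\inf_{P\in\cP_s}P\Big(|\wh\theta-\theta(P)|\le(\log n)^\kappa\,n^{-3s/(2s+q)}\Big)\to1 .
\]
\end{prop}

Adding this error bound to $\wh\theta$ gives a confidence bound that is valid on $\cP_s$. We do not claim that its rate is optimal. But $3s/(2s+q)>8s/(4s+3q)$ exactly when $s<q/4$, so assumption-free validity has a polynomial cost throughout that range.

\paragraph{Confidence intervals for the regression coefficient.} Let $\wh A$ and $\wh B$ be the sample analogs of $A$ and $B$ on the $n_1$ remaining observations. Let $\wh{\mathrm{se}}$ be the delta-method standard error of $(\wh R-\wh A)/\wh B$, holding the first stage fixed. Define
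\[
\wh U^b_n=\frac{\wh R-\wh A}{\wh B}+z\,\wh{\mathrm{se}}+n^{-3/5}+\frac{\wh C}{\wh B+n^{-1/2}\log n}.
\]

\begin{cor}\label{cor:b}
Restrict $\cQ$ and $\cP_s$ to distributions for which the second-moment matrix of $(X,X_c)$ has eigenvalues above a fixed, small positive constant. Then $\wh U^b_n$ is a uniformly asymptotically valid upper confidence bound on $\overline b$. Uniformly on $\cP_s$, $\wh U_n^b-\overline b$ is $O_P(n^{-1/2})$ if $s>q/4$, and $O_P((\log n)^\kappa n^{-8s/(4s+3q)})$ if $s\le q/4$. When $X_c=1$, Theorem \ref{thm:lower}(i) also holds for $\overline b$.
\end{cor}

Applying the construction to $Y$ and to $1-Y$, each with $\alpha/2$ in place of $\alpha$, gives a confidence interval that covers the whole identified set.

\section{Conclusion}\label{sec:conc}

For bounded variables sampled from a common population, inference on sharp data-combination bounds need not rely on smoothness for its validity. On the classes $\cP_s$, giving up that reliance costs nothing to first order when $s>q/4$. For $s<q/4$ it has a polynomial cost, and the optimal exponent is $8s/(4s+3q)$.

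\medskip
These results have limits. Validity covers discrete variables, but the guarantees on length require smooth densities that are bounded below. We consider one outside regressor. Finally, our tuning constants are chosen for the proofs and are conservative, and we have not studied how to calibrate them in samples of moderate size.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P., D. Green and D. Lee (2014). Sharp bounds on the variance in randomized experiments. \emph{Annals of Statistics} 42, 850--871.

Bickel, P. and Y. Ritov (1988). Estimating integrated squared density derivatives. \emph{Sankhy\=a A} 50, 381--393.

Birg\'e, L. and P. Massart (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics} 23, 11--29.

Cai, T. and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

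Cambanis, S., G. Simons and W. Stout (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 36, 285--294.

Cross, P. and C. Manski (2002). Regressions, short and long. \emph{Econometrica} 70, 357--368.

D'Haultf{\oe}uille, X., C. Gaillac and A. Maurel (2024). Linear regressions with combined data. arXiv:2412.04816.

Donoho, D. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics} 16, 1390--1420.

Fan, Y., H. Park, B. Pass and X. Shi (2025). Partial identification in moment models with incomplete data. Working paper.

Ji, W., L. Lei and A. Spector (2023, revised 2026). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Annals of Statistics} 24, 485--507.

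Khandamiryan, G. and V. Semenova (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

Last, G. and M. Penrose (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probability Theory and Related Fields} 150, 663--690.

Lee, Y. and R. Barber (2021). Distribution-free inference for regression: discrete, continuous, and in between. \emph{NeurIPS} 34.

Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications} 35, 454--466.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Lin, S., Z. Gao, J. Blanchet and P. Glynn (2026a). Causal partial identification via conditional optimal transport. \emph{AISTATS}; arXiv:2506.00257.

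Lin, S., Z. Gao, J. Blanchet and P. Glynn (2026b). Statistical inference in causal partial identification with smooth densities. arXiv:2602.20681.

Liu, L., R. Mukherjee and J. Robins (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statistical Science} 35, 518--539.

Pacini, D. (2019). Two-sample least squares projection. \emph{Econometric Reviews} 38, 95--123.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Zhang, L. and L. Janson (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.
\par}

\appendix

\section{Proofs of the lower bounds}

\subsection{A family of distributions}\label{app:family}

Let $W$ be uniform. Let $X$ be independent of $W$, with quantile function $(4u-u^3)/3$. The derivative of this function lies in $[1/3,4/3]$, so $X$ has an analytic density with values in $[3/4,3]$.

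Divide $[0,1]^q$ into $K=k^q$ equal cubes. Fix a nonzero $C^\infty$ function $\omega$ with values in $[0,1]$ and compact support in $(0,1)^q$, and let $\omega_c$ be its rescaled copy on the cube $c$. For $t=(t_c)\in[-1/2,1/2]^K$, let
\[
f_Y(y,w)=1+t_c\,\omega_c(w)(1-2y),\qquad w\in c .
\]
Put $\eps=c_0K^{-s/q}$. If $c_0$ is small and all $|t_c|\le\eps$, this distribution belongs to $\cP_s$.

We have $F(y,w)=y+t_c\omega_c(w)y(1-y)$ and $F^{-1}_{Y|W}(u|w)=\int_0^1\ind{u>F(y,w)}dy$. Hence $\theta=\iint\Psi(F(y,w))\,dy\,dw$, where
\[
\Psi(v)=\int_v^1\frac{4u-u^3}3\,du=\frac7{12}-\frac{2v^2}3+\frac{v^4}{12}.
\]
It follows that
\begin{equation}
\theta=\frac1K\sum_c\vartheta(t_c),
\label{eq:sum}
\end{equation}
where $\vartheta$ is a polynomial of degree four that does not depend on $K$. Its leading coefficient is $a_4=\frac1{12}\int\omega^4\int_0^1y^4(1-y)^4dy>0$. Since $\Psi''\le-1/3$ on $[0,1]$, we also have $\vartheta''\le-a_2$ on $[-1/2,1/2]$ for some $a_2>0$.

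\subsection{Proposition \ref{prop:dual}}

Take $k=\lceil n^{1/(2s+q)}\rceil$ and let the $t_c$ be independent and uniform on $\{-\eps,\eps\}$. For a given feasible pair $(\wh\varphi,\wh\psi)$, $R_P-\theta=\sum_c\gamma_c(t_c)$, where $\gamma_c$ is the contribution of the cube $c$. The function $\gamma_c$ equals an affine function minus $\vartheta/K$, and it is nonnegative by feasibility. Therefore
\[
\gamma_c(\eps)+\gamma_c(-\eps)=2\gamma_c(0)+\frac{2\vartheta(0)-\vartheta(\eps)-\vartheta(-\eps)}K\ge\frac{a_2\eps^2}K .
\]
Changing the sign of one $t_c$ changes the law of the data by a Kullback--Leibler divergence of at most $Cn\eps^2/K\le Cc_0^2$. For small $c_0$, the total variation distance is then at most $1/2$. Integrating the last display against the minimum of the two densities gives $E[\gamma_c(t_c)]\ge a_2\eps^2/(4K)$. Summing over $c$ proves the result.

\subsection{Theorem \ref{thm:lower}}

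\paragraph{Part (i).} Take $k=\lceil n^{4/(4s+3q)}\rceil$, so that $K\ge n$. Consider two priors under which the $t_c$ are i.i.d. Under prior 0, $t_c=\pm\eps$ with equal probabilities. Under prior 1, $t_c=\pm1/2$ with probability $2\eps^2$ each, and $t_c=0$ otherwise. Prior 0 is supported on $\cP_s$ and prior 1 on $\cQ$. Let $d_j$ be the $j$-th moment of $t_c$ under prior 1 minus that under prior 0. Then
\[
d_0=d_1=d_2=d_3=0,\qquad d_4=\eps^2/4-\eps^4,\qquad|d_j|\le\eps^2\ \text{ for all }j .
\]

\emph{The priors separate $\theta$.} Let $\theta_0$ be the mean of $\theta$ under prior 0. By \eqref{eq:sum}, the mean under prior 1 is $\theta_0+\Delta$, with $\Delta=a_4d_4\ge a_4\eps^2/8$. Since $|\vartheta(t)-\vartheta(0)|\le C|t|$, both prior variances are at most $C\eps^2/K$. This is $o(\Delta^2)$ because $K\eps^2\to\infty$.

\emph{The data do not separate the priors.} The $X$ sample has the same law under both. Replace the $Y$ sample by one of size Poisson$(2n)$, which contains $n$ observations with probability tending to one. The cubes are then independent, and the number $\mathcal N$ of observations in a cube has mean $N=2n/K\le2$.

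Within a cube, let $\mathcal L(t)=\prod_i[1+t\omega_c(W_i)(1-2Y_i)]$ be the likelihood ratio with respect to $t=0$. Let $\mathcal L_0$ and $\mathcal L_1$ be its averages under the two priors. With $E_*$ the expectation at $t=0$ and $\tau=\frac13\int\omega^2$, the Poisson generating functional gives
\[
E_*\big[2^{\mathcal N}\mathcal L(t)\mathcal L(t')\big]=\exp(N+2N\tau tt').
\]
Since $\mathcal L_0\ge2^{-\mathcal N}$, the chi-square divergence within a cube is at most
\[
E_*\big[2^{\mathcal N}(\mathcal L_1-\mathcal L_0)^2\big]=e^N\sum_{j\ge4}\frac{(2N\tau)^j}{j!}d_j^2\le CN^4\eps^4 .
\]
Moreover $KN^4\eps^4=16c_0^4\,n^4K^{-3-4s/q}\le16c_0^4$. The divergence between the two mixtures of the full sample is thus at most $\exp(16Cc_0^4)-1$. Choose $c_0$ so that their total variation distance is at most $\eta$.

\emph{Conclusion.} By validity, $U_n\ge\theta_0+2\Delta/3$ with probability at least $1-\alpha-o(1)$ under mixture 1, and hence at least $1-\alpha-\eta-o(1)$ under mixture 0. Under prior 0, $\theta\le\theta_0+\Delta/3$ with probability tending to one. So for some $P\in\cP_s$, $P(U_n-\theta(P)\ge\Delta/3)\ge1-\alpha-\eta-o(1)$. Finally, $\Delta$ is of order $n^{-8s/(4s+3q)}$.

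\paragraph{Part (ii).} Let $Q_\tau$ have densities $f_X[1+\tau(\varphi^*-\theta/2)]$ and $f_Y[1+\tau(\psi^*-\theta/2)]$, with $\theta=\theta(P)$. Because $E[\varphi^*|W]=E[\psi^*|W]$ and both have mean $\theta/2$, $Q_\tau\in\cQ$ for small $\tau$. We have $R_{Q_\tau}(T)=\theta+\tau\sigma^2$. The functions $F$ and $G$, and hence $T$, change by $O(\tau)$ uniformly when $P$ is replaced by $Q_\tau$. By \eqref{eq:gap}, $\theta(Q_\tau)=\theta+\tau\sigma^2+O(\tau^2)$.

Take $\tau=t'/(\sigma\sqrt n)$ with $t'>t$. By validity, the event $\{U_n<\theta+t\sigma/\sqrt n\}$ has $Q_\tau$-probability at most $\alpha+o(1)$. Under $P$, the log-likelihood ratio of the two samples converges to $\mathcal N(-t'^2/2,t'^2)$. By the Neyman--Pearson lemma, the $P$-probability of the event is at most $\Phi(t'-z)+o(1)$. Let $t'\downarrow t$.

\section{Proofs of the inference results}

\subsection{Theorem \ref{thm:newton}}

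In this proof, $C$ depends only on $q$ and may change from line to line. Since $\Lambda\ge\max(2,J)$, constants and dimension factors can be absorbed in $\Lambda^C$. We will use
\begin{equation}
\sup_c|u_K|\le C\zeta_c,\qquad f_c\le\Lambda+\zeta_c,\qquad|A_{2c}|+|A_{3c}|\le\Lambda^Cf_c,
\label{eq:cell}
\end{equation}
where $\sup_c$ is the supremum over the cube $c$. We drop the index $K$ from $D$ and $M$.

\subsubsection*{1. The Taylor remainder}

For every $u\in\R^J$ and every $o$,
\[
\Big|\ell\big(u\ind{|u|\le1/\Lambda};o\big)-\sum_{k=1}^3\frac{\nabla^k\ell(0;o)[u^{\otimes k}]}{k!}\Big|\le3\Lambda^4\min(|u|^3,|u|^4).
\]
If $|u|\le1/\Lambda$, this is Taylor's theorem. Otherwise the left-hand side is at most $\Lambda(|u|+|u|^2+|u|^3)\le3\Lambda^3|u|^3\le3\Lambda^4|u|^4$.

Take $u=u_K(W)$ and integrate. The sum has expectation $D$. The cube $c$ has probability $f_c/K$, and \eqref{eq:cell} gives $f_c\min(\zeta_c^3,\zeta_c^4)\le(\Lambda+1)\zeta_c^4$. Hence, for some $\kappa_1>0$,
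\begin{equation}
\big|E[\ell(\widetilde u_K(W);O)]-D\big|\le\Lambda^{\kappa_1}M .
\label{eq:taylor}
\end{equation}

\subsubsection*{2. The variance}

For a square-integrable function $Z$ of a Poisson process with intensity $n\overline Q$, Theorem 1.1 of Last and Penrose (2011) gives
\[
V(Z)=\sum_{j\ge1}\frac{n^j}{j!}\int\big(E[\mathcal D_{o_1}\cdots\mathcal D_{o_j}Z]\big)^2\,d\overline Q(o_1)\cdots d\overline Q(o_j),
\]
where $\mathcal D_oZ$ is the change in $Z$ when the point $o$ is added. Let $N=n/K$. Let $\wh p$ be our unbiased estimator of a polynomial $p$ of the vector $\mu=\mu_c[g]$. On monomials, and hence in general, one checks that
\[
E[\mathcal D_{o_1}\cdots\mathcal D_{o_j}\wh p\,]=N^{-j}\nabla^jp(\mu)[g(o_1),\dots,g(o_j)]
\]
if all the $o_i$ lie in $c$, and that it is zero otherwise. Since $n\overline Q(W\in c)=Nf_c$,
\begin{equation}
V(\wh p\,)\le\sum_{j\ge1}|\nabla^jp(\mu)|^2\,\|g\|_\infty^{2j}\,(f_c/N)^j .
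\label{eq:fock}
\end{equation}

Apply this to $\mu=(A_{1c},A_{2c},A_{3c},v_c,f_c)$, for which $\|g\|_\infty\le\Lambda^C$, and to
\[
p_c(\mu)=A_{1c}[v_c]+A_{2c}[v_c^{\otimes2}]+A_{3c}[v_c^{\otimes3}]+2\Lambda^{\kappa_1}\zeta_c^4 .
\]
Every first derivative of $p_c$ contains a factor $v_c$, $A_{1c}$ or $f_c-\wh f_c$. Using \eqref{eq:cell},
\[
|\nabla p_c|\le\Lambda^C\zeta_c(1+\zeta_c)^2,\qquad|\nabla^jp_c|\le\Lambda^C(1+\zeta_c)^{4-j}\quad(j=2,3,4).
\]
Together with $f_c\le\Lambda(1+\zeta_c)$, this yields
\[
V(\wh p_c)\le\Lambda^C\Big[\frac{\zeta_c^2}N+\frac1{N^2}+\frac1{N^4}+\sum_{j=1}^4\frac{\zeta_c^{8-j}}{N^j}\Big].
\]
Let $Z=\wh D+2\Lambda^{\kappa_1}\wh M=K^{-1}\sum_c\wh p_c$. The $\wh p_c$ are independent. Also, $\sum_c\zeta_c^2\le KM^{1/2}$, and $\sum_c\zeta_c^{8-j}\le(KM)^{2-j/4}$ because $8-j\ge4$. With $r=K^{3/2}/n^2=K^{-1/2}N^{-2}\le1$, we obtain
\begin{equation}
V(Z)\le\Lambda^C\Big[\frac{M^{1/2}}n+\frac K{n^2}+r^2+\sum_{j=1}^4r^{j/2}M^{2-j/4}\Big].
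\label{eq:var}
\end{equation}

\subsubsection*{3. The penalty bounds the noise}

For $x\ge0$ and $0<\nu<1$, $xM^{1-\nu}\le M/5+(5x)^{1/\nu}$. Take square roots in \eqref{eq:var} and multiply by $\Lambda$. Apply this inequality with $\nu=3/4$ to the first term and with $\nu=j/8$ to the last four. For some $\kappa_2>0$,
\[
\Lambda V(Z)^{1/2}\le M+\Lambda^C\big(n^{-2/3}+K^{1/2}/n+r+r^2\big)\le M+\Lambda^{\kappa_2}\rho_K .
\]
By Chebyshev's inequality, $|Z-D-2\Lambda^{\kappa_1}M|\le M+\Lambda^{\kappa_2}\rho_K$ with probability at least $1-\Lambda^{-2}$. Combining this with \eqref{eq:taylor} gives both inequalities of the theorem.

\subsection{Theorem \ref{thm:main}}\label{app:main}

We write ``wpao'' for ``with probability approaching one'', uniformly over the class under consideration.

\subsubsection*{1. Validity}

Condition on the first stage, which always satisfies \eqref{eq:safe}. We first check Assumption \ref{hyp:loss}. The $\pi_j$, $j\le J$, and their first three derivatives are bounded by a power of $J$. Since $\wh S_w'$ is a probability density and $\wh\beta_j(w)=\int\wh S_w'\pi_j$, so is $|\wh\beta(w)|$. If $|u|\le1/(4J^2)$, then $S'_{\wh\beta(w)+u}\ge1/(2J)$. The function $\varphi_\beta$ is affine in $\beta$, and
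\[
\nabla_\beta\psi_\beta(y)=-\int_0^{S_\beta^{-1}(y)}e,\qquad\nabla_\beta S_\beta^{-1}(y)=-\frac e{S_\beta'}\big(S_\beta^{-1}(y)\big).
\]
Differentiating three more times shows that the derivatives of $\ell$ up to order four are bounded by a power of $J$. Thus Assumption \ref{hyp:loss} holds with $\Lambda=J^{\kappa_0}$ for an absolute constant $\kappa_0\ge5$.

Outside an event of vanishing probability, the pooled observations coincide with a Poisson sample of intensity $n\overline Q$, where $\overline Q$ is the equal mixture of the two labeled distributions. Moreover,
\[
E[\ell(\widetilde u_K(W);O)]=R_Q(\wh\beta+\widetilde u_K)-R_Q(\wh\beta).
\]
There are $O(\log n)$ values of $K$, and $\Lambda^{-2}\log n\to0$. Theorem \ref{thm:newton} and \eqref{eq:young} therefore imply that wpao on $\cQ$,
\begin{equation}
0\le R_Q(\wh\beta)+\wh C-\theta(Q)\le\min_K\Big\{R_Q(\wh\beta+\widetilde u_K)-\theta(Q)+4\Lambda^{\kappa_1}M_K+2\Lambda^{\kappa_2}\rho_K\Big\}.
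\label{eq:key}
\end{equation}

The $\xi_i$ are i.i.d., bounded by 4, with mean $R_Q(\wh\beta)$. Let $\sigma_\xi^2$ be their variance. If $\sigma_\xi\ge n^{-1/8}$, then $\wh\sigma/\sigma_\xi\to1$ in probability, and the Berry--Esseen error is $O(n^{-3/8})$. If $\sigma_\xi<n^{-1/8}$, Chebyshev's inequality gives $|\wh R-R_Q(\wh\beta)|\le n^{-3/5}$ wpao. In both cases,
\begin{equation}
\wh R+z\wh\sigma/\sqrt{n_1}+n^{-3/5}\ge R_Q(\wh\beta)
\label{eq:wald}
\end{equation}
with probability at least $1-\alpha-o(1)$, uniformly. With the first inequality in \eqref{eq:key}, this proves (i).

\subsubsection*{2. The first stage on $\cP_s$}

Now let $P\in\cP_s$. We may assume that $s\le q$, after enlarging $L$ if needed. Let $\delta=n^{-s/(2s+q)}$. We write $x\lesssim y$, or $x=\widetilde O(y)$, if $|x|\le J^Cy$ for large $n$, with $C$ depending only on $q$. For functions, these bounds are in supremum norm. Recall that $\Pi_K$ is bounded in that norm, uniformly in $K$, and that $\|g-\Pi_Kg\|_\infty$ is at most a constant times $\|g\|_{C^s}K^{-s/q}$.

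\emph{The target.} Let
\[
\beta^*_j(w)=\int_0^1T_w'\pi_j=\pi_j(1)-\int_0^1T_w\pi_j' .
\]
We have $F(T_w(x),w)=G(x,w)$ and $\partial_yF\ge1/L$. So $w\mapsto T_w(x)$ is bounded in $C^s$, uniformly in $x$. This is immediate if $s\le1$, and follows from the implicit function theorem if $s>1$. Hence
\begin{equation}
\beta^*-\Pi_K\beta^*=\widetilde O(K^{-s/q}).
\label{eq:approx}
\end{equation}
By Assumption \ref{hyp:smooth}, $F(\cdot,w)$ and $G(\cdot,w)$ extend to bounded holomorphic functions on a complex neighborhood of $[0,1]$ that depends only on $L$. By the inverse function theorem, so does $T_w$, on a smaller such neighborhood. The Legendre coefficients of $T_w'$ thus decay geometrically, uniformly in $w$. Since $J\ge\log^2n$,
\begin{equation}
\sup_w\|S_{\beta^*(w)}-T_w\|_\infty=O(1/n),\qquad\sup_w\|S'_{\beta^*(w)}-T'_w\|_\infty\to0 .
\label{eq:sieve}
\end{equation}

\emph{The estimates.} The summands of $\wh F_K$ have variances and absolute values of order at most $K$. Apply Bernstein's inequality to each cube, each basis function and each $y$ in a grid of mesh $1/n$. Wpao each grid interval contains $O(\log n)$ observations, which controls the values between grid points. It follows that wpao, $\|\wh F_K-\Pi_KF\|_\infty\le\nu_K$ for all dyadic $K\le n$. The same holds for $G$.

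Let $K^*$ be the first dyadic number at which the bound on the bias, of order $K^{-s/q}$, falls below $\nu_K$. For $K\ge K^*$, the total error is at most $2\nu_K$. So $K^*$ passes the selection test, and the selected pair has error at most $6\nu_{K^*}\lesssim\delta$. Because $\partial_yF\ge1/L$, we also get $\wh T-T=\widetilde O(\delta)$. Using \eqref{eq:approx} and $K_0^{-s/q}\lesssim\delta$, wpao
\begin{equation}
\wh\beta-\beta^*=\widetilde O(\delta),\qquad\wh f-f=\widetilde O(\delta).
\label{eq:pilot}
\end{equation}
Since $T_w'\ge L^{-2}$, \eqref{eq:sieve} and \eqref{eq:pilot} give $\wh S_w'\ge L^{-2}/2$, and then $\wh a-a=\widetilde O(\delta)$. Next, let
\[
H(w)=\int_0^1e(x)e(x)^\top f_Y(\wh S_w(x),w)\,dx .
\]
Integrating by parts, $H(w)$ is given by the formula for $\Gamma(w)^{-1}$ with $F$ in place of $\wh F$. Hence $\Gamma^{-1}-H=\widetilde O(\delta)$. The $L^2$ Markov inequality states that $\|p'\|_2\le Cd^2\|p\|_2$ for polynomials $p$ of degree $d$. Applied to $p=\beta^\top e$, it shows that the eigenvalues of $H(w)$ are at least a constant times $J^{-4}$. Therefore \eqref{eq:safe} holds wpao, and
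\begin{equation}
\Gamma H=I+\widetilde O(\delta).
\label{eq:hess}
\end{equation}

\subsubsection*{3. The Newton step}

Let $g(w)=f(w)E[\nabla\ell(0;O)|W=w]$. Differentiate the integrand of \eqref{eq:gap} at a given $w$, and use $G(x,w)=F(T_w(x),w)$, \eqref{eq:sieve} and \eqref{eq:pilot}:
\[
g(w)=\int_0^1e(x)\big[F(\wh S_w(x),w)-F(T_w(x),w)\big]dx=H(w)\big(\wh\beta(w)-\beta^*(w)\big)+\widetilde O(\delta^2).
\]
By definition, $u_K=-\Pi_K(\Gamma g)$. For $K\ge K_0$, $\Pi_K\wh\beta=\wh\beta$ because the partitions are nested. By \eqref{eq:hess},
\[
\wh\beta+u_K=\Pi_K\beta^*+\widetilde O(\delta^2),\qquad u_K=\widetilde O(\delta).
\]
In particular, $\widetilde u_K=u_K$ for large $n$. From \eqref{eq:gap}, \eqref{eq:approx} and \eqref{eq:sieve},
\begin{equation}
0\le R_P(\wh\beta+u_K)-\theta(P)\lesssim K^{-2s/q}+\delta^4 .
\label{eq:step}
\end{equation}
The arrays $v_c$ and $A_{1c}$ are the averages over $c$ of $-\Gamma gh_c^\top$ and $gh_c^\top$. With \eqref{eq:pilot}, this gives $\zeta_c\lesssim\delta$ for all $c$, so $M_K\lesssim\delta^4$. By \eqref{eq:key}, wpao and for every dyadic $K\in[K_0,n^{4/3}]$,
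\begin{equation}
0\le R_P(\wh\beta)+\wh C-\theta(P)\le\widetilde O(K^{-2s/q}+\delta^4)+2\Lambda^{\kappa_2}\rho_K .
\label{eq:final}
\end{equation}

\subsubsection*{4. Conclusion}

Suppose that $s>q/4$, and take $K=K_0$. Then $K_0^{-2s/q}+\delta^4$ is smaller than $n^{-1/2}$ by a power of $n$, and $\Lambda^{\kappa_2}\rho_{K_0}=o(n^{-1/2})$ by the choice of $K_0$. Hence
\[
\wh U_n-\theta(P)=\wh R-R_P(\wh\beta)+z\wh\sigma/\sqrt{n_1}+o_P(n^{-1/2}).
\]
The functions defining $\xi_i$ converge uniformly to $\varphi^*$ and $\psi^*$, so $\sigma_\xi-\sigma\to0$. Also, $\sigma$ is bounded away from zero on $\cP_s$, because $\partial_x\varphi^*=T_w(x)\ge x/L^2$ and $f_X\ge1/L$. Part (ii) follows from the Berry--Esseen theorem and $n_1/n\to1$.

Suppose that $s\le q/4$, and take the largest dyadic $K\le n^{4q/(4s+3q)}$. Then $K\ge n/2^q\ge K_0$. The terms $K^{-2s/q}$ and $\rho_K$ are both of order $n^{-8s/(4s+3q)}$, and $\delta^4=n^{-8s/(4s+2q)}$ is smaller. The other terms of $\wh U_n-\theta(P)$ are $O_P(n^{-1/2})$. Part (iii) follows from \eqref{eq:final}.

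\paragraph{Finitely many derivatives.} Analyticity was only used for \eqref{eq:sieve}. If the bound in Assumption \ref{hyp:smooth} holds for $m\le m_0$, with $m_0\ge q+2$, then $T_w'$ is bounded in $C^{m_0}$. Its Legendre series converges uniformly, with $L^2$ error $O(J^{-m_0})$, so \eqref{eq:sieve} holds for $J=\lceil n^{1/m_0}\rceil$. Every factor $J^C$ above becomes $O(n^{C/m_0})$. For $m_0$ large given $(s,q)$, these factors do not affect any comparison that holds by a power of $n$, and the proof goes through.

\subsection{Proposition \ref{prop:model}}

Take the largest dyadic $K\le n^{3q/(4s+2q)}$, which is at least $n/2^q$. Let $D'$ be $D_K$ without the terms $k=3$, let $\wh D'$ be its unbiased estimator, and put $\wh\theta=\wh R+\wh D'$. The bounds $u_K=\widetilde O(\delta)$ and \eqref{eq:step} hold for all dyadic $K\ge K_0$. By Taylor's theorem, wpao,
\[
R_P(\wh\beta)+D'-\theta(P)=\widetilde O(K^{-2s/q}+\delta^3).
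\]
The polynomial $D'$ has degree three, and all its arguments are $\widetilde O(1)$. By \eqref{eq:fock}, the variance of $\wh D'$ given the first stage is $\widetilde O(1/n+K^2/n^3)$. Finally, $K^{-2s/q}$, $\delta^3$ and $K/n^{3/2}$ are all of order $n^{-3s/(2s+q)}\ge n^{-1/2}$. Chebyshev's inequality concludes.

\subsection{Corollary \ref{cor:b}}

Given the first stage, $(\wh R-\wh A)/\wh B$ is a function of the mean of bounded i.i.d. vectors. By the eigenvalue condition, this function has bounded first and second derivatives near the population mean. Its linearization error is thus $O_P(1/n)$, and its variance estimator has error $O_P(n^{-1/2})$ after scaling by $n$, uniformly. The argument for \eqref{eq:wald} shows that the first three terms of $\wh U^b_n$ add up to at least $(R_Q(\wh\beta)-A)/B$ with probability at least $1-\alpha-o(1)$.

Wpao, $\wh B+n^{-1/2}\log n\ge B$. Since $\wh C\le0$, the last term of $\wh U_n^b$ is then at least $\wh C/B$. Validity follows from \eqref{eq:key}.

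On $\cP_s$, \eqref{eq:key} and \eqref{eq:gap} give $|\wh C|\le R_P(\wh\beta)-\theta(P)\lesssim\delta^2$. The last term of $\wh U^b_n$ is therefore $\wh C/B+o_P(n^{-1/2})$, and
\[
\wh U_n^b-\overline b=\frac{R_P(\wh\beta)+\wh C-\theta(P)}B+O_P(n^{-1/2}).
\]
The rates follow from \eqref{eq:final}.

Finally, if $X_c=1$, then $\overline b=(\theta-E[X]E[Y])/V(X)$. In the family of Appendix \ref{app:family}, the law of $X$ is fixed and $E[Y]$ is affine in $K^{-1}\sum_ct_c$. So \eqref{eq:sum} holds for $\overline b$, with a polynomial whose leading coefficient is $a_4/V(X)>0$. The proof of Theorem \ref{thm:lower}(i) applies unchanged.

\end{document}
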